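\documentclass{article}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}
\usepackage[top=2cm, bottom=2cm, left=2cm, right=3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\V}{{\cal V}}
\newcommand{\F}{{\cal F}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tow}{tow}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Identical Kuramoto oscillators on unweighted acyclic graphs\\ can take a tower of exponentials to synchronize}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Identical Kuramoto oscillators on an oriented acyclic graph are known to converge exponentially to a synchronous state from almost all initial phases.
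We determine how long this can take, in the worst case over graphs, when the initial phases are independent and uniform.
We construct acyclic graphs on $n$ vertices, with several leaders and all weights equal to $+1$, on which the phases need a time at least a tower of exponentials of height proportional to $n$ to settle near their limits.
This holds with any prescribed probability less than one.
Conversely, for integer weights and depth $L$, about $L/2$ iterated exponentials of the size of the data always suffice.
A ladder with weights $\pm1$ shows that the coefficient $1/2$ is optimal.
In this ladder, with probability bounded below independently of its length, a frequency difference of order one also occurs after a tower-long time.
Exponential synchronization on acyclic graphs therefore admits no elementary time bound.
\end{abstract}

\paragraph{Keywords.}
Kuramoto model, synchronization time, acyclic graphs, signed graphs, non-elementary lower bounds.

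\paragraph{AMS subject classifications.}
34D06, 34E13, 37N35

\section{Introduction}
The Kuramoto model~\cite{Kur75} is the usual setting in which to ask whether a network of oscillators synchronizes, and how fast; see~\cite{Dor14} for a survey.
Among directed networks, the acyclic ones look the most harmless.
They have no feedback, and their equations can be solved one scalar equation at a time.

Ha and Li~\cite{Ha14} proved synchronization on such graphs for initial phases in suitable regions.
Delabays, Jacquod and D\"orfler~\cite{Del19} removed the restriction on the initial phases.
They showed that identical oscillators on any weighted and signed acyclic graph synchronize exponentially from almost every initial state.
The same holds for nonidentical oscillators under an explicit condition on the natural frequencies.
Their theorem provides no rate, and it is natural to try to add one, at least for unit weights and typical initial phases.

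Existing estimates for other settings are encouraging.
Near phase synchrony, the speed of convergence on a directed network is governed by the Laplacian spectrum~\cite{Gra11}.
For phases starting in an open half circle, exponential synchronization holds at large coupling on digraphs with a spanning tree~\cite{Zha21}.
Under the same half-circle assumption, a discrete-time model with identical frequencies on switching undirected networks makes at most $n^{O(n)}$ steps of appreciable size~\cite{Cha11}.

In this manuscript, we show that no estimate of this kind extends to the theorem of~\cite{Del19}, and we find the true order of magnitude.
Among unweighted acyclic graphs on $n$ vertices, with identical frequencies and uniformly random initial phases, the largest median time for the phases to settle is a tower of exponentials of height $\Theta(n)$.

The closest precedent known to us is Chazelle's theorem on bird flocking~\cite{Cha14}.
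There the interaction graph depends on the state, and for specially chosen data it stops switching only after a tower of height $\Theta(\log n)$.
We borrow from that work the idea that a long wait produces an exponentially small angle, which produces a still longer wait.
Here the graph is fixed, the flow is analytic, the initial state is random and the height is linear in $n$.
We know of no earlier non-elementary lower bound for the Kuramoto model.

The mechanism comes from a degenerate case in the proof of~\cite[Theorem 2.2]{Del19}, in which the local order parameter of an oscillator tends to zero and the oscillator freezes wherever it happens to be.
Informally, two oscillators driven by the same signal of size $\eps$ take a time $1/\eps$ to merge.
Let their difference drive a second pair.
This pair is squeezed during a time $1/\eps$ and then freezes, with a gap of size about $e^{-1/\eps}$.
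That gap is the signal for the next two pairs.

In section~\ref{sec:upper}, we prove the upper bound, for all networks with integer parameters covered by the theorem of~\cite{Del19}.
Section~\ref{sec:stage} makes the mechanism above rigorous.
In section~\ref{sec:ladder}, we apply it to a signed ladder, which matches the upper bound and also delays the synchronization of frequencies.
In section~\ref{sec:positive}, we obtain the lower bound for the phases without negative weights, using the fact that averaging eight phases in two different orders can give antipodal results.

\subsection{Definitions and properties}
We study
\begin{align}\label{eq:main}
 \dot\theta_i &= \omega_i-\sum_{j=1}^n a_{ij}\sin(\theta_i-\theta_j)\, , & i&\in\{1,...,n\}\, ,
\end{align}
on an oriented acyclic graph.
As in~\cite{Del19}, when $a_{ij}\neq0$ we say that $i$ \emph{watches} its \emph{child} $j$, and a \emph{leader} is a vertex that watches nobody.
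The \emph{level} of a vertex is the length of the longest path from it to a leader, and the \emph{depth} $L$ is the largest level.
The graph is \emph{unweighted} if all $a_{ij}\in\{0,1\}$.

The initial phases are independent and uniform.
Measures and densities on tori refer to normalized Lebesgue measure.
When we study one oscillator, we condition on the initial phases of all oscillators that precede it, in an order that lists children first.
The motion of its children is then deterministic, while its own initial phase is still uniform.

For an angle $\phi$, we write $|\phi|\in[0,\pi]$ for its distance to $2\pi\mathbb{Z}$.
Differential inequalities for $|\phi|$ hold almost everywhere.
The $k$-fold iterate of $\exp$ is $\exp_k$, and $\tow(x)\coloneqq\exp_{\lfloor x\rfloor}(1)$.
We denote by $\log^*x$ the least integer $k\geq0$ with $\tow(k)\geq x$.

\subsection{Local order parameter}
We name each oscillator by its phasor $w_j=e^{i\theta_j}$ and call a real linear combination of phasors a \emph{signal}.
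The \emph{input} of oscillator $j$ is its local order parameter $z_j\coloneqq\sum_ka_{jk}w_k$.
An oscillator with input $z$ obeys
\begin{align}\label{eq:riccati}
 \dot\theta&=\omega+\im(z\bar w)\, , &&\text{that is,} & \dot w&=i\omega w+\tfrac12(z-\bar zw^2)\, .
\end{align}
This Riccati form is classical~\cite{Mar09}.
The logarithm of $\partial\theta(t)/\partial\theta(0)$ has time derivative $-\re(z\bar w)$, so
\begin{align}\label{eq:density}
 \text{the conditional density of $\theta(t)$ is at most }\exp\int_0^t|z|\, .
\end{align}
This remains true for $t=\infty$ if $\omega=0$ and $z$ is integrable.
Two distinct oscillators $u,v$ with the same frequency and the same input $z$ satisfy
\begin{align}\label{eq:pair}
 \frac{d}{dt}\log|u-v|&=-\tfrac12\re\left[\bar z(u+v)\right]\, .
\end{align}

Suppose now that $\omega=0$ and $z=re^{i\psi}+\ell$, where $r(t)\geq0$, $\psi(t)$ is $C^1$, and $\ell(t)$ is an error term.
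Then $\phi=\theta-\psi$ satisfies
\begin{align}\label{eq:dist}
 \frac{d}{dt}|\phi|&\leq-r\sin|\phi|+|\ell|+|\dot\psi|\, .
\end{align}
Since $|\dot\theta|\leq r\sin|\phi|+|\ell|$, integration gives
\begin{align}\label{eq:variation}
 \int_\tau^\infty|\dot\theta|&\leq\pi+\int_\tau^\infty\left(2|\ell|+|\dot\psi|\right)\, .
\end{align}
The next lemma bounds the time that an oscillator is likely to spend opposite to its input.

\begin{lemma}\label{lem:track}
On an interval $J$ with left endpoint $\tau$, consider the equation $\dot\phi=-r(t)\sin\phi+E(t,\phi)$ on the circle, with deterministic continuous $r\geq0$, $E$ and $\partial_\phi E$.
Assume that, for some $h(t)\geq0$,
\begin{align*}
 |E|,\ |\partial_\phi E|&\leq r/10+h\, , & \int_Jh&\leq1/10\, ,
\end{align*}
and that $\phi(\tau)$ has density at most $e^A$, with $A\geq1$.
Then, with probability at least $1-e^{-A}$, we have $|\phi(t)|\leq1/2$ for all $t\in J$ such that $\int_\tau^tr\geq30A$.
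\end{lemma}

\begin{proof}
Let $R(t)=\int_\tau^tr$.
We may assume that $R(t_1)=5A$ for some $t_1\in J$.
Where $|\phi|>\pi-1/2$, the $\phi$-derivative of the vector field is at least $r/2-h$.
The flow from $\tau$ to $t_1$ is a diffeomorphism of the circle, and along solutions staying in this arc its derivative is at least $e^{5A/2-1/10}\geq e^{2A}$.
These solutions therefore start in a set of measure at most $e^{-2A}$, which has probability at most $e^{-A}$.

Every other solution has $|\phi|\leq\pi-1/2$ at some time in $[\tau,t_1]$.
For $1/4\leq|\phi|\leq\pi-1/4$, we have $\frac{d}{dt}|\phi|\leq-r/10+h$, because $\sin(1/4)>1/5$.
The solution thus cannot return to $|\phi|=\pi-1/4$, it reaches $|\phi|\leq1/4$ before $R$ has increased by $25$, and afterwards $|\phi|\leq1/4+1/10$.
Finally, $5A+25\leq30A$.
\end{proof}

\begin{remark}\label{rem:track}
By~\eqref{eq:density}, the lemma applies to $\phi=\theta-\psi$ in the setting of~\eqref{eq:dist} whenever $|\ell|+|\dot\psi|\leq r/10+h$, with any $A\geq\max\{1,\int_0^\tau|z|\}$.
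\end{remark}

\subsection{Synchronization time}
Let $\rho_i\coloneqq\max\{0,\,2\max_j|a_{ij}|-\sum_j|a_{ij}|\}$ be the residual outgoing weight of~\cite{Del19}, so that $|z_i|\geq\rho_i$.
Theorem 2.2 of~\cite{Del19} states that if the graph is acyclic and
\begin{align}\label{eq:condition}
 \omega_i=0\quad\text{or}\quad|\omega_i|<\rho_i\, ,\qquad\text{for each }i\, ,
\end{align}
then almost every solution of~\eqref{eq:main} converges exponentially to an equilibrium.
This includes identical oscillators, for which we take $\omega_i\equiv0$.
We mark limits with a star, and define the \emph{synchronization time}
\begin{align}
 T&\coloneqq\inf\left\{t\geq0\colon|\theta_i(s)-\theta_i^*|\leq1/2\text{ for all }i\text{ and all }s\geq t\right\}\, .
\end{align}
The limit is a phase-locked state, whose phases need not be equal.
A vertex is \emph{free}, for given initial phases, if $z_i^*=0$.
Leaders are free, and free vertices have $\omega_i=0$ by~\eqref{eq:condition}.

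\section{Upper bound on acyclic networks}\label{sec:upper}
In this section the weights and natural frequencies are integers, $|a_{ij}|\leq W$ with $W\geq1$, and~\eqref{eq:condition} holds.
We fix $\eta\in(0,1)$ and put $N\coloneqq10nW/\eta$.
The letter $C$ denotes absolute constants, whose values may change from one occurrence to the next.

\subsection{A single oscillator}
Call $j$ \emph{$\Lambda$-settled} if $|w_j(t)-w_j^*|\leq e^{-t/\Lambda}$ for all $t\geq\Lambda$.
This property persists when $\Lambda$ is increased.
If $\Lambda\geq N$ and the children of $i$ are $\Lambda$-settled, then
\begin{align}\label{eq:settled}
 |z_i(t)-z_i^*|&\leq\Lambda e^{-t/\Lambda}\quad(t\geq\Lambda)\, , & \int_0^\infty|z_i-z_i^*|&\leq\Lambda^2\, .
\end{align}

\begin{lemma}\label{lem:single}
There is an absolute constant $C_1\geq3$ with the following property.
Let $\Lambda\geq N$, let the children of $i$ be $\Lambda$-settled, and assume that $z_i^*=0$ or $|z_i^*|\geq1/\Lambda$.
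Then $i$ is $\Lambda^{C_1}$-settled with conditional probability at least $1-1/N$.
\end{lemma}

\begin{proof}
If $z_i^*=0$, then $|w_i(t)-w_i^*|\leq\int_t^\infty|z_i|\leq\Lambda^2e^{-t/\Lambda}$ for $t\geq\Lambda$, which suffices.

Otherwise, rotate all phases so that $z_i^*=r>0$, and set
\begin{align*}
 \lambda&=\sqrt{r^2-\omega_i^2}\, , & b&=\frac{\omega_i}{r+\lambda}\, , & e^{i\phi}&=\frac{w_i-ib}{1+ibw_i}\, .
\end{align*}
If $\omega_i\neq0$, integrality and~\eqref{eq:condition} give $|\omega_i|+1\leq r\leq N$.
In all cases $\lambda\geq1/\Lambda$ and $|b|\leq1-1/N$.
The change of variable and its inverse thus have first and second derivatives bounded by $N^C$.

This M\"obius map sends the stable and unstable equilibria of the limit equation to $1$ and $-1$.
It preserves the Riccati form and the eigenvalue $-\lambda$ of the stable equilibrium.
Hence $\dot\phi=-\lambda\sin\phi+E$, where $|E|,|\partial_\phi E|\leq\Lambda^Ce^{-t/\Lambda}$ for $t\geq\Lambda$.
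By~\eqref{eq:density}, Lemma~\ref{lem:track} applies with $\tau$ and $A\geq N$ equal to suitable fixed powers of $\Lambda$.
With probability at least $1-1/N$, we get $|\phi|\leq1/2$ for all $t\geq\Lambda^C$.
From then on, $\frac{d}{dt}|\phi|\leq-|\phi|/(2\Lambda)+\Lambda^Ce^{-t/\Lambda}$, and integration proves the claim.
\end{proof}

\subsection{Small order parameters}
The limit inputs are algebraic functions of the limit phases of the free vertices, so they are rarely small without being zero.
Let $i$ be a nonleader, let $\V_i$ be the set of vertices of lower level, and let $\F\subset\V_i$ contain the leaders.
Define $X(i,\F,\eps)$ as the set of $(w_j)_{j\in\F}$ that can be completed to unit phasors $(w_j)_{j\in\V_i}$ such that $0<|z_i|<\eps$ and
\begin{align}\label{eq:completion}
 z_j&\neq0\, , & \omega_j+\im(z_j\bar w_j)&=0\, , & j&\in\V_i\setminus\F\, .
\end{align}

\begin{lemma}\label{lem:algebraic}
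For $0<\eps<1$, the set $X(i,\F,\eps)$ has measure at most $D\eps^{1/D}$, where $D=\exp_C(N)$.
\end{lemma}

\begin{proof}
Cover the torus by at most $2^n$ charts $w_j=\pm(1+is_j)/(1-is_j)$, with $s\in[-1,1]^\F$.
In each chart the measure of the torus is bounded by the uniform probability on the cube.
Let $\Gamma$ be the set of pairs $(s,|z_i|^2)$ arising from solutions of~\eqref{eq:completion}.
Each $s$ has at most $2^n$ completions, so $\Gamma$ has empty interior.

Theorem~\ref{thm:qe} describes $\Gamma$ by signs of integer polynomials.
Let $P(s,y)$ be the product of those that are not identically zero.
It vanishes on $\Gamma$, since otherwise $\Gamma$ would have an interior point.
Its degree and the sum of the absolute values of its coefficients are at most $H=\exp_C(N)$.
Write $P=y^m[P_0(s)+yP_1(s,y)]$ with $P_0\not\equiv0$.
Then $|P_0(s)|\leq H\eps$ on $X(i,\F,\eps)$.

For $0<\sigma\leq1$, a nonzero integer polynomial of degree at most $H$ in $d$ variables has modulus at least $\sigma^{dH}$ outside a fraction $dH\sigma$ of the cube.
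This follows by induction on $d$: apply the claim to the leading coefficient in the last variable, and keep that variable at distance at least $\sigma$ from the roots.
Taking $\sigma^{nH}=2H\eps$ bounds the measure of $X(i,\F,\eps)$ by $2^nnH(2H\eps)^{1/(nH)}$, a bound which is trivial if $\sigma>1$.
\end{proof}

\subsection{One exponential for every two levels}

\begin{theorem}\label{thm:upper}
Consider~\eqref{eq:main} on an acyclic graph of depth $L$, with integer weights $|a_{ij}|\leq W$ and integer natural frequencies satisfying~\eqref{eq:condition}.
With probability at least $1-\eta$, every oscillator is $\Lambda$-settled for
\begin{align*}
 \Lambda&=\exp_{\lceil L/2\rceil+C}(nW/\eta)\, ,
\end{align*}
where $C$ is an absolute constant.
In particular, $T\leq\Lambda$ with probability at least $1-\eta$.
\end{theorem}

\begin{proof}
Let $\Lambda_0=\max\{D,N,C_1^2\}$ and $\Lambda_{m+1}=\exp(\Lambda_m^5)$.
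Let $G_m$ be the event that all vertices of level at most $2m$ are $\Lambda_m$-settled.
We show that all $G_m$ hold once we exclude, for each nonleader, two events of probability at most $1/N$.

{\it Base case.}
Leaders do not move, so $G_0$ always holds.

{\it Induction step.}
Put $\eps=\exp(-\Lambda_m^4)$, and let $i$ have level $2m+1$ or $2m+2$.
Suppose that $G_m$ holds, that $0<|z_i^*|<\eps$, and that $\F$ is the set of free vertices in $\V_i$.
The children of the vertices of $\F$ have level at most $2m$, so~\eqref{eq:settled} gives
\begin{align}\label{eq:bad}
 \int_0^\infty|z_j|&\leq\Lambda_m^2\quad\text{for all }j\in\F\, , & (w_j^*)_{j\in\F}&\in X(i,\F,\eps)\, .
\end{align}
The inequality for $z_j$ depends only on the initial phases that precede $j$.
When it holds, $w_j^*$ has conditional density at most $\exp(\Lambda_m^2)$ by~\eqref{eq:density}.
Integrating out the initial phases from last to first, we find that~\eqref{eq:bad} has probability at most $\exp(n\Lambda_m^2)D\eps^{1/D}$.
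Since $n\leq\Lambda_m/10$, the sum over all $\F$ is at most
\begin{align*}
 2^n\Lambda_m\exp\left(n\Lambda_m^2-\Lambda_m^3\right)&\leq1/N\, .
\end{align*}
We exclude this event for each such $i$.
Next we apply Lemma~\ref{lem:single} at level $2m+1$ with parameter $\eps^{-1}$, and at level $2m+2$ with parameter $\eps^{-C_1}$, excluding one more event per vertex.
As $\eps^{-C_1^2}\leq\Lambda_{m+1}$, we obtain $G_{m+1}$.

The excluded events have total probability at most $2n/N\leq\eta$.
Finally, $\Lambda_{m+1}^6\leq\exp(\Lambda_m^6)$, so $\Lambda_m\leq\exp_m(\Lambda_0^6)$.
Taking $m=\lceil L/2\rceil$ concludes the proof.
\end{proof}

\section{Slowing down by one exponential}\label{sec:stage}
From now on all natural frequencies are zero.
We build networks by attaching new oscillators that watch existing ones, which never alters the motion of the existing ones.
We use the weighted norms
\begin{align*}
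 \|f\|_{\tau,\lambda}&\coloneqq\int_\tau^\infty|f(t)|e^{\lambda(t-\tau)}dt\, .
\end{align*}

\subsection{Comparators}
The construction needs a signal that behaves like the difference of two phasors.
The following definition covers both the signed and the unweighted case.

\begin{definition}\label{def:comp}
A \emph{comparator} consists of an acyclic reference network with fixed initial phases, an acyclic circuit that watches the reference network and two oscillators $u,v$, and an output signal
\begin{align*}
 [u,v]&=(u-v)\chi(u,v)+\ell(t)\, , & |[u,v]|&\leq4\, ,
\end{align*}
with the following properties.

(i) The function $\chi$ is $C^1$ in the two phases.
For a constant $\mu$ with $0<|\mu|\leq1$ and $\arg\mu\in\{0,5\pi/6\}$, the function $\chi-\mu$ and its two partial derivatives are bounded by $|\mu|/100$.

(ii) There is $\bar\tau$ such that, for every $\tau\geq\bar\tau$ and any given $C^1$ motions with $|\dot u|,|\dot v|\leq4$, the bounds
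\begin{align}\label{eq:lag}
 \|\ell\|_{\tau,\lambda}&\leq10^{-4}\left(1+\|\dot u\|_{\tau,\lambda}+\|\dot v\|_{\tau,\lambda}\right)\, , & 0&\leq\lambda\leq1/8\, ,
\end{align}
all hold with probability at least $1-1/\tau$ over the initial phases of the circuit.
\end{definition}

\begin{example}\label{ex:direct}
If negative weights are allowed, $[u,v]=u-v$ is a comparator with no references, an empty circuit, $\chi=1$ and $\ell=0$.
\end{example}

Fix a comparator.
Each use of it takes a new copy of the circuit and the same reference network.
In the rest of this section, the constants $C$, the meaning of ``large $\tau$'', and the terms $o(1)$ as $\tau\to\infty$ depend only on $\mu$ and $\bar\tau$.

\subsection{One stage}
A signal $z$ with $|z|\leq4$ is \emph{$\tau$-faint} if there is a constant $z^*$ such that
\begin{align*}
 0<|z^*|&\leq e^{-\tau^3}\, , & \|z-z^*\|_{\tau,|z^*|}&\leq1/100\, .
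\end{align*}
The \emph{stage} driven by $z$ consists of two oscillators $u,v$ with input $z$, the signal $y=[u,v]$, two oscillators $u',v'$ with input $y$, and the output $z'=[u',v']$.
Primes never denote derivatives.

\begin{proposition}\label{prop:stage}
Let $\tau$ be large, let $z$ be $\tau$-faint, and put $\tau'=e^{\tau^2}$.
Then $z'$ is $\tau'$-faint with conditional probability at least $1-2/\tau$.
\end{proposition}

\begin{proof}
Let $\eps=|z^*|$ and $h=|z-z^*|$.
We will repeatedly use that $e^{C\tau}\ll\tau'\ll1/\eps$, where each quantity exceeds any fixed power of the preceding one.

{\it The first pair merges slowly.}
Let $\alpha$ be the phase of $u$ or of $v$, measured from $\arg z^*$.
Apply Remark~\ref{rem:track} with $r=\eps$ and $A=4\tau$.
Outside an event of probability $2e^{-4\tau}$, both phases satisfy $|\alpha|\leq1/2$ for $t\geq\tau+120\tau/\eps$.
From that time on, \eqref{eq:dist} gives $\frac{d}{dt}|\alpha|\leq-\eps|\alpha|/2+h$.
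Since $\|h\|_{\tau,\eps}\leq1/100$, we obtain for all $t\geq\tau$
\begin{align}\label{eq:speed}
 |\alpha|&\leq e^{C\tau-\eps t/2}\, , & |\dot u|,\ |\dot v|&\leq\eps\min\{1,e^{C\tau-\eps t/2}\}+h\, .
\end{align}
Consequently $\|\dot u\|_{\tau,\eps/4}\leq e^{C\tau}$, while $\|\dot u\|_{\tau,0}\leq4$ by~\eqref{eq:variation}.
The same bounds hold for $v$.

Outside an event of probability $e^{-\tau}$, we have $|u(0)-v(0)|\geq e^{-\tau}$, and then $|u-v|\geq e^{-5\tau-1-\eps t}$ by~\eqref{eq:pair}.
Write $(u-v)\chi(u,v)=re^{i\psi}$, so that $y=re^{i\psi}+\ell$.
The argument of $u-v$ is the half-sum of the two phases plus a constant.
Property (i) therefore yields
\begin{align}\label{eq:r}
 e^{-C\tau-\eps t}\leq r&\leq e^{C\tau-\eps t/2}\, , & |\dot\psi|&\leq|\dot u|+|\dot v|\, , & t&\geq\tau\, .
\end{align}
Outside a further event of probability $1/\tau$, \eqref{eq:lag} gives
\begin{align}\label{eq:y}
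 \|\ell\|_{\tau,0}&\leq10^{-3}\, , & \|y\|_{\tau,\eps/4}&\leq e^{C\tau}/\eps\leq\eps^{-2}\, .
\end{align}

{\it The second pair is squeezed.}
For $\tau\leq t\leq\tau^2/\eps$, we have $r\geq e^{-C\tau-\tau^2}\geq20\eps$.
Over $t\geq\tau^2/\eps$, the integral of $\eps e^{C\tau-\eps t/2}$ is $o(1)$.
Hence~\eqref{eq:speed}--\eqref{eq:y} show that
\begin{align}\label{eq:h1}
 |\ell|+|\dot\psi|&\leq r/10+h_1\quad\text{on }[\tau,\infty)\, , & \int_\tau^\infty h_1&\leq10^{-3}+\frac{2}{100}+o(1)\leq\frac{3}{100}\, ,
\end{align}
for some $h_1\geq0$.
Moreover, $r\geq e^{-C\tau}$ on $[\tau,1/\eps]$.
By Remark~\ref{rem:track} with $A=4\tau$, outside an event of probability $2e^{-4\tau}$, the phases of $u'$ and $v'$ are within $1/2$ of $\psi$ for all $t\geq\tau'/2$.
Equation~\eqref{eq:pair} then gives $\frac{d}{dt}\log|u'-v'|\leq-r/2+|\ell|$.
With $m=\min\{t,1/\eps\}$, it follows that
\begin{align}\label{eq:squeeze}
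 |u'(t)-v'(t)|&\leq3\exp\left(-e^{-C\tau}m/4\right)\leq\tfrac12e^{-\sqrt m}\, , & t&\geq\tau'\, .
\end{align}

Since $y$ is integrable, $u'$ and $v'$ converge, and by~\eqref{eq:pair} their limits are almost surely distinct.
Write $z'=\zeta+\ell'$ with $\zeta=(u'-v')\chi(u',v')$.
Let $z'^*$ be the limit of $\zeta$, and $\eps'=|z'^*|$.
Then
\begin{align}\label{eq:eps}
 0<\eps'&\leq\exp\left(-\eps^{-1/2}\right)\leq\exp\left(-e^{\tau^3/2}\right)\leq\exp\left(-\tau'^3\right)\, .
\end{align}

{\it The output is faint.}
Set $t_2\coloneqq\eps^{-2}$.
By~\eqref{eq:y} and~\eqref{eq:eps},
\begin{align}\label{eq:tail}
 \eps't_2&=o(1)\, , & \int_{t_2}^\infty|y|e^{\eps't}dt&=o(1)\, .
\end{align}
On $[\tau',t_2]$, the weight $e^{\eps'(t-\tau')}$ is at most $2$, and~\eqref{eq:squeeze} gives $|\zeta-z'^*|\leq e^{-\sqrt t}+2\exp(-\eps^{-1/2})$.
For $t\geq t_2$, we have $|\zeta-z'^*|\leq C\int_t^\infty|y|\leq C\eps^{-2}e^{-\eps t/4}$.
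Together, these bounds give
\begin{align}\label{eq:zeta}
 \|\zeta-z'^*\|_{\tau',\eps'}&=o(1)\, .
\end{align}
Next, \eqref{eq:variation} gives $\|\dot u'\|_{\tau,0}\leq\pi+2\cdot10^{-3}+8<12$.
Splitting the integral at $t_2$ and using~\eqref{eq:tail}, we get $\|\dot u'\|_{\tau',\eps'}\leq25$, and likewise for $v'$.
Outside an event of probability $1/\tau'$, \eqref{eq:lag} now yields $\|\ell'\|_{\tau',\eps'}\leq51\cdot10^{-4}$.
Thus $\|z'-z'^*\|_{\tau',\eps'}\leq1/100$.
The excluded events have total probability at most $2/\tau$.
\end{proof}

We say that a stage \emph{succeeds} if none of the events excluded in this proof occurs.

\subsection{A late displacement}
It remains to turn a faint signal into a visible motion.
A \emph{probe} is an oscillator with input $y+z'$ or $y-z'$.
It first follows $y$, as $u'$ does, and turns toward $\pm z'^*$ only much later.
We keep the notation of the last proof and put $\delta\coloneqq\|z'-z'^*\|_{\tau',0}\leq1/100$.

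\begin{lemma}\label{lem:probe}
Let $\tau$ be large and let $x$ be a probe of a successful stage.
With conditional probability at least $1-e^{-8\tau'}$, the angle between $x(t_2)$ and $u'^*$ is at most $2\delta+o(1)$, and $T\geq1/(10\eps')$.
\end{lemma}

\begin{proof}
We have $\int_{\tau'}^{t_2}|z'|\leq\delta+o(1)$.
By~\eqref{eq:h1}, Remark~\ref{rem:track} applies to $x$ on $[\tau',t_2]$ with $h=h_1+|z'|$ and $A=8\tau'$.
With the stated probability, the phase of $x$ is within $1/2$ of $\psi$ on $[1/(2\eps),t_2]$.
There the angle $\Delta$ between $x$ and $u'$ satisfies
\begin{align*}
 \frac{d}{dt}|\Delta|&\leq\left(-r/2+|\ell|\right)|\Delta|+|z'|\, .
\end{align*}
The integral of $r$ over $[1/(2\eps),1/\eps]$ tends to infinity with $\tau$, so $|\Delta(t_2)|\leq2\delta+o(1)$.
As $u'(t_2)=u'^*+o(1)$ by~\eqref{eq:tail}, the first claim follows.

After $t_2$, the input of $x$ differs from $\pm z'^*$ by a function of $L^1$ norm at most $\delta+o(1)$.
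At time $1/(10\eps')$, the angle between $x$ and $u'^*$ is therefore at most $1/10+3\delta+o(1)<1/5$.
On the other hand, the limit of $x$ is one of the two points $\pm z'^*/\eps'$.
By property (i) and~\eqref{eq:squeeze}, the angle $\arg z'^*-\arg u'^*$ equals $\pi/2+\arg\mu$ modulo $\pi$, up to an error less than $1/50$.
So $x^*$ makes an angle at least $\pi/3-1/50>1$ with $u'^*$.
At time $1/(10\eps')$, the probe is thus more than $1/2$ away from its limit.
\end{proof}

\begin{corollary}\label{cor:iterate}
Let $\tau_0$ be large and let $z$ be $\tau_0$-faint.
Attach $k\geq1$ stages in series, starting from $z$, and one probe to the last stage.
With conditional probability at least $1-3/\tau_0$, all stages succeed and $T\geq1/(10\eps')\geq\tow(k)$, where $\eps'$ refers to the last stage.
\end{corollary}

\begin{proof}
Apply Proposition~\ref{prop:stage} with $\tau_{j+1}=\exp(\tau_j^2)$, and then Lemma~\ref{lem:probe}.
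The failure probability is at most $\sum_j2/\tau_j+e^{-8\tau_k}\leq3/\tau_0$, and $1/(10\eps')\geq\tau_k\geq\tow(k)$.
\end{proof}

\section{Signed ladders}\label{sec:ladder}
The \emph{ladder of order $k$} has two leaders $u_0,v_0$ and pairs $u_j,v_j$ for $1\leq j\leq2k$.
Both oscillators of pair $j$ have input $u_{j-1}-v_{j-1}$.
It ends with four oscillators $x_+,x_-,p,q$, whose inputs are
\begin{align*}
 z_{x_\pm}&=(u_{2k-1}-v_{2k-1})\pm(u_{2k}-v_{2k})\, , & z_p&=x_++x_-\, , & z_q&=x_++x_--p\, .
\end{align*}
The ladder has $4k+6$ vertices, depth $2k+3$, weights $\pm1$ and out-degrees at most $4$.
The last two oscillators convert the slow motion of the probes into a fast one through a delayed loss of stability, a familiar effect in slow--fast systems~\cite{Nei87}.

\begin{theorem}\label{thm:ladder}
There is $c>0$ such that, for every $k\geq1$, identical oscillators on the ladder of order $k$ have both of the following properties with probability at least $c$:

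(i) $T\geq\tow(k)$;

(ii) at some time $t\geq\tow(k)$, the frequency of $q$ differs from that of the leaders by at least $2/3$.
\end{theorem}

\begin{proof}
{\it (i)}
Fix a large $\tau_0$.
The event $0<|u_0-v_0|\leq\exp(-\tau_0^3)$ has positive probability, independent of $k$, and it makes the constant signal $u_0-v_0$ $\tau_0$-faint.
The ladder contains $k$ stages for the comparator of Example~\ref{ex:direct}, and $x_\pm$ are probes.
Corollary~\ref{cor:iterate} applies.

{\it (ii)}
Assume that all stages succeed and that Lemma~\ref{lem:probe} holds for both probes.
We use the notation of the last stage, and all terms $o(1)$ tend to zero as $\tau_0\to\infty$, uniformly in $k$.
Here $\ell'=0$, so $\delta=o(1)$ by~\eqref{eq:zeta}.
Rotate the phases so that $u'^*=1$.
After a reflection if necessary, $z'^*=i\eps'(1+o(1))$.

In the time $s=\eps't$, the phases $\theta_\pm$ of $x_\pm$ are $o(1)$ at $s=\eps't_2=o(1)$.
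From then on they solve $d\theta_\pm/ds=\pm\cos\theta_\pm$, up to errors whose $L^1$ norm over $s\leq5/2$ is $o(1)$.
Let
\begin{align*}
 g(s)&\coloneqq\pi/2-2\arctan e^{-s}\, , & t_3&\coloneqq5/(2\eps')\, ,
\end{align*}
so that $g(0)=0$ and $dg/ds=\cos g=1/\cosh s$.
By Gr\"onwall's inequality, uniformly on $[t_2,t_3]$,
\begin{align*}
 \theta_\pm&=\pm g(\eps't)+o(1)\, , & z_p&=2/\cosh(\eps't)+o(1)\, .
\end{align*}
We have $\pi/2-g(5/2)<2e^{-5/2}<0.165$.
By~\eqref{eq:dist}, after $t_3$ the probes stay within an angle $0.165+o(1)$ of the antipodal points $\pm z'^*/\eps'$.
Hence
\begin{align}\label{eq:late}
 |z_p(t)|&\leq1/3\, , & t&\geq t_3\, .
\end{align}

Apply Remark~\ref{rem:track} to $p$ on $[t_2,t_3]$, with $r=2/\cosh(\eps't)\geq0.3$, $\psi=0$, $h=0$ and $A=2t_2$.
Together with~\eqref{eq:dist}, it shows that $p=1+o(1)$ on $[202\,t_2,t_3]$, with probability $1-o(1)$.
Define real functions $\kappa,\nu$ by $z_p\bar p-1=\kappa+i\nu$.
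Since $|\kappa|\leq3$ and $\eps't_2=o(1)$,
\begin{align*}
 I\coloneqq\int_0^{t_3}\kappa\,dt&=\frac{2g(5/2)-5/2+o(1)}{\eps'}\geq\frac{1}{4\eps'}\, .
\end{align*}

Let $\Delta=\theta_q-\theta_p$.
Then $\dot\theta_p=\nu$ and $\dot\theta_q=\nu\cos\Delta-\kappa\sin\Delta$, so $Y\coloneqq\cot(\Delta/2)$ satisfies the exact linear equation
\begin{align*}
 \dot Y&=\kappa Y+\nu\, .
\end{align*}
Given all other initial phases, $Y(0)$ is a standard Cauchy variable and $Y(t_3)=e^IY(0)+\text{const}$.
Thus $|Y(t_3)|>1$ with probability at least $1-e^{-I}$.
After $t_3$, \eqref{eq:late} gives $\kappa\leq-2/3$ and $|\nu|\leq1/3$, so $|Y|$ decreases to $1$ in finite time.
At that moment $\Delta=\pm\pi/2$ and $|\dot\theta_q|=|\kappa|\geq2/3$.
As $t_3\geq\tow(k)$, this concludes the proof.
\end{proof}

\begin{remark}
The constant $c$ produced by the proof is very small, because the two leaders must start close to each other.
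Conditionally on their nonzero distance, the probability of (i) and (ii) tends to one as this distance tends to zero, uniformly in $k$.
\end{remark}

\section{Unweighted networks}\label{sec:positive}
The ladder depends on an exact cancellation between a positive and a negative edge.
We now obtain such a cancellation with all weights equal to $+1$, on an open set of initial phases.

\subsection{Two ways of averaging}
For $a+b\neq0$, write $a*b\coloneqq(a+b)/|a+b|$.
This is the stable position of an oscillator that watches two fixed phasors $a$ and $b$.
For unit $a,b$, it is the midpoint of the shorter arc between them, and $(a*b)^2=ab$.
Given unit phasors $x,\zeta_1,...,\zeta_5$, define
\begin{align*}
 a_1&=\zeta_1\, , & a_2&=\zeta_2*\zeta_4\, , & a_3&=(\zeta_1*\zeta_3)*(\zeta_4*\zeta_5)\, , & F(x)&=((x*a_1)*a_2)*a_3\, ,\\
 b_1&=\zeta_4\, , & b_2&=\zeta_1*\zeta_2\, , & b_3&=(\zeta_3*\zeta_4)*(\zeta_5*\zeta_1)\, , & G(x)&=((x*b_1)*b_2)*b_3\, .
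\end{align*}

\begin{lemma}\label{lem:antipodal}
In a neighborhood of the point $x=1$, $\zeta_j=e^{ij\pi/3}$, every sum normalized above has modulus larger than $1/2$, and $G(x)=-F(x)$.
At that point, $F(x)=e^{5\pi i/6}$.
\end{lemma}

\begin{proof}
At the given point, the phases of $a_1,a_2,a_3$ are $60^\circ,180^\circ,195^\circ$, and those of $b_1,b_2,b_3$ are $240^\circ,90^\circ,285^\circ$.
The successive midpoints in $F$ are $30^\circ,105^\circ,150^\circ$, and those in $G$ are $300^\circ,15^\circ,330^\circ$.
No two averaged phases are more than $150^\circ$ apart, and $2\cos75^\circ>1/2$.
In a neighborhood of the point,
\begin{align*}
 F(x)^8=xa_1a_2^2a_3^4&=x\zeta_1^2\zeta_2\zeta_3\zeta_4^2\zeta_5=xb_1b_2^2b_3^4=G(x)^8\, .
\end{align*}
The continuous function $G/F$ thus takes values in the eighth roots of unity.
It equals $-1$ at the point, hence near it.
\end{proof}

\subsection{A comparator with positive weights}

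\begin{proposition}\label{prop:positive}
There is a comparator in which all weights and all nonzero coefficients of the output equal $1$, and whose circuit has $16$ oscillators.
Definition~\ref{def:comp} holds, with the same $\mu$ and $\bar\tau$, for all initial phases of the reference network in a nonempty open set $U$.
\end{proposition}

\begin{proof}
Let $M$ be a large integer.
The constants $C$ in this proof do not depend on $M$.

{\it The references.}
Take $M$ leaders with nominal position $1$, and call their sum $S$.
Take five leaders $\zeta_j$ with nominal positions $e^{ij\pi/3}$.
For each operation $*$ in $a_2,a_3,b_2,b_3$, add an oscillator that watches its two arguments and has the result as nominal position.
The reference network consists of this block and of a second copy whose nominal positions are multiplied by $i$.

With the leaders fixed, the Jacobian at the nominal state is triangular, with diagonal entries below $-1/2$.
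So for initial phases in a small neighborhood $U$ of that state, each reference oscillator is within $e^{-t/4}$ of its limit at time $t$.
The limits are given by the formulas above, evaluated at the actual leader positions.

{\it The circuit.}
Attach a chain $x_0,x_1,x_2,x_3$, where $x_0$ has input $S+u$ and, for $j\geq1$, $x_j$ watches $x_{j-1}$ and the reference with limit $a_j$.
Attach a second chain with $v$ and $b_j$ in place of $u$ and $a_j$.
Do the same with the second block of references, whose quantities we mark with a tilde.
The output is the sum of the last phasors of the four chains.

Define target phases for the first chain by $e^{i\xi_0}=S*u$ and $e^{i\xi_j}=e^{i\xi_{j-1}}*a_j$, and similarly for the others.
For $M$ large and $U$ small, $S*u$ is close to $1$ whatever $u$ is, so Lemma~\ref{lem:antipodal} applies.
The sum of the four final targets is then exactly $\Phi(u)-\Phi(v)$, where
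\begin{align*}
 \Phi(u)&\coloneqq F(S*u)+\tilde F(\tilde S*u)\, .
\end{align*}
We set $\chi(u,v)=(\Phi(u)-\Phi(v))/(u-v)$, and let $\ell$ be the output minus $\Phi(u)-\Phi(v)$.

{\it Property (i).}
Let $u=e^{i\alpha}$ and put the leaders at their nominal positions.
Then $\arg(S*u)=M^{-1}\sin\alpha+O(M^{-2})$, and each of the three following steps halves the deviation of the phase.
Therefore
\begin{align*}
 F(S*u)&=e^{5\pi i/6}\left(1+\frac{i\sin\alpha}{8M}\right)+O(M^{-2})\, , &
 \tilde F(\tilde S*u)&=e^{5\pi i/6}\left(i+\frac{\cos\alpha}{8M}\right)+O(M^{-2})\, ,
\end{align*}
with remainders in the $C^2$ norm in $\alpha$.
So $\Phi(u)=\text{const}+\mu u+O(M^{-2})$ in $C^2$, with $\mu=e^{5\pi i/6}/(8M)$.
Its divided difference satisfies $\chi=\mu+O(M^{-2})$ in $C^1$.
Property (i) thus holds with strict inequalities for large $M$, and it persists on $U$ if $U$ is small enough, depending on $M$.

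{\it Property (ii).}
We treat the first chain, the others being alike.
Let $d_j$ be the angle between $x_j$ and $e^{i\xi_j}$, and let $d_{-1}=0$.
The input of $x_j$ is $r_je^{i\xi_j}+\ell_j$, where
\begin{align*}
 r_j&\geq1/2\, , & |\ell_j|&\leq d_{j-1}+e^{-t/4}\, , & |\dot\xi_j|&\leq2|\dot u|/M\, .
\end{align*}
Suppose that $d_{j-1}\leq C/M$ on $[\sigma,\infty)$, with $\sigma$ large in terms of $M$.
For large $M$, Remark~\ref{rem:track} applies there with $h=0$ and $A=(M+1)\sigma$.
With probability at least $1-e^{-\sigma}$, we have $d_j\leq1/2$ after time $\sigma+60A$, and then~\eqref{eq:dist} gives
\begin{align}\label{eq:chain}
 \dot d_j&\leq-d_j/4+d_{j-1}+e^{-t/4}+2|\dot u|/M\, .
\end{align}
It follows that $d_j\leq C/M$, with a larger $C$, after time $K\sigma$, where $K=62(M+1)$.

Use this for $j=0,1,2,3$ with $\sigma=K^{j-4}\tau$, in all four chains.
For $\tau$ large in terms of $M$, the failure probability is at most $16\exp(-\tau/K^4)\leq1/\tau$.
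Otherwise $d_j(\tau)\leq C/M$, and~\eqref{eq:chain} holds on $[\tau,\infty)$.
Multiplying~\eqref{eq:chain} by $e^{\lambda(t-\tau)}$, with $\lambda\leq1/8$, and integrating gives
\begin{align*}
 \tfrac18\|d_j\|_{\tau,\lambda}&\leq C/M+\|d_{j-1}\|_{\tau,\lambda}+8e^{-\tau/4}+2\|\dot u\|_{\tau,\lambda}/M\, .
\end{align*}
Since $|\ell|$ is at most the sum of the four angles $d_3$, we get $\|\ell\|_{\tau,\lambda}\leq(C/M)(1+\|\dot u\|_{\tau,\lambda}+\|\dot v\|_{\tau,\lambda})$.
We choose first $M$, so that $C/M\leq10^{-4}$, and then $U$ and $\bar\tau$.
\end{proof}

\begin{theorem}\label{thm:positive}
There are constants $c,C>0$ such that, for every $k\geq1$, there is an unweighted acyclic graph with at most $36k+C$ vertices and out-degrees at most $C$ on which identical oscillators satisfy $T\geq\tow(k)$ with probability at least $c$.
\end{theorem}

\begin{proof}
Take the comparator of Proposition~\ref{prop:positive}, a large $\tau_0$, and two more leaders $u_0,v_0$.
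Attach $k$ stages in series, starting from the signal $u_0+v_0$, and a probe with input $y+z'$.
Each stage has $4+2\cdot16$ oscillators, and every weight equals $1$.
Consider the event that the references start in $U$ and that $0<|u_0+v_0|\leq\exp(-\tau_0^3)$.
Its probability is positive and independent of $k$.
On this event, Corollary~\ref{cor:iterate} applies.
\end{proof}

\subsection{Tightness of the bounds}

\begin{corollary}\label{cor:tight}
Fix $\eta\in(0,1)$ and consider identical oscillators.
There are constants $c_\eta,C_\eta>0$ such that the following hold for all large $n$ and $L$.

(i) Some weakly connected unweighted acyclic graph on $n$ vertices has $T\geq\tow(c_\eta n)$ with probability at least $1-\eta$.
Every unweighted acyclic graph on $n$ vertices has $T\leq\tow(n)$ with probability at least $1-\eta$.

(ii) Consider acyclic graphs with weights $\pm1$, depth at most $L$ and at most $L^2$ vertices.
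One of them has $T\geq\tow(L/2-2)$ with probability at least $1-\eta$.
Each of them has $T\leq\tow(L/2+\log^*L+C_\eta)$ with probability at least $1-\eta$.
\end{corollary}

\begin{proof}
The upper bounds follow from Theorem~\ref{thm:upper}.
For the lower bounds, take $m$ disjoint copies of the graph of Theorem~\ref{thm:positive} or of Theorem~\ref{thm:ladder}, where $(1-c)^m\leq\eta$.
The copies evolve independently, and $T$ is the largest of their synchronization times.
For (i), take $k=\lfloor n/(40m)\rfloor$.
Join consecutive copies by a new vertex watching one leader of each, and add followers of a leader until there are $n$ vertices.
This cannot decrease $T$.
For (ii), take $k=\lfloor(L-3)/2\rfloor$.
\end{proof}

\section{Conclusion}
Exponential synchronization on acyclic graphs, as established in~\cite{Del19}, cannot be supplemented by any time bound given by a fixed number of exponentials in $n$.
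This is so even for identical oscillators, weights all equal to one, and random initial phases.
The worst case is a tower of height $\Theta(n)$, and with weights $\pm1$ every two levels of the graph can cost one more exponential.

Our examples are designed graphs with several leaders, and they use exact equalities between weights.
The lower bounds say nothing about generic real weights or noisy dynamics.
We have also left two questions open.
We do not know whether a single ladder has a tower-long synchronization time with probability tending to one as its length grows.
Nor do we know whether the late frequency difference of Theorem~\ref{thm:ladder}(ii) can occur without negative weights.

\appendix
\section{Quantifier elimination}
Lemma~\ref{lem:algebraic} uses the following weak form of effective quantifier elimination over the reals.

\begin{theorem}[see {\cite[Chapter 14]{Bas06}}]\label{thm:qe}
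There is an absolute constant $C$ with the following property.
Let a set be defined by a Boolean combination of sign conditions on at most $m$ integer polynomials in at most $m$ real variables, whose degrees and coefficients are at most $m$ in absolute value.
Then each of its coordinate projections is defined by a Boolean combination of sign conditions on integer polynomials whose number, degrees and coefficients are at most $\exp_C(m)$ in absolute value.
\end{theorem}

In Lemma~\ref{lem:algebraic}, the variables are $s$, $y=|z_i|^2$, and the real and imaginary parts of the phasors, and one can take $m=N^C$.

\begin{thebibliography}{99}
\bibitem{Bas06} S.~Basu, R.~Pollack and M.-F.~Roy, \emph{Algorithms in Real Algebraic Geometry}, 2nd ed., Springer, 2006.
\bibitem{Cha11} B.~Chazelle, \emph{The total $s$-energy of a multiagent system}, SIAM J. Control Optim. 49 (2011); arXiv:1004.1447.
\bibitem{Cha14} B.~Chazelle, \emph{The convergence of bird flocking}, J. ACM 61 (2014); arXiv:0905.4241.
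\bibitem{Del19} R.~Delabays, P.~Jacquod and F.~D\"orfler, \emph{The Kuramoto model on oriented and signed graphs}, SIAM J. Appl. Dyn. Syst. 18 (2019); arXiv:1807.11410.
\bibitem{Dor14} F.~D\"orfler and F.~Bullo, \emph{Synchronization in complex networks of phase oscillators: a survey}, Automatica 50 (2014), 1539--1564.
\bibitem{Gra11} C.~Grabow, S.~Grosskinsky and M.~Timme, \emph{Speed of complex network synchronization}, Eur. Phys. J. B 84 (2011); arXiv:1106.4337.
\bibitem{Ha14} S.-Y.~Ha and Z.~Li, \emph{Complete synchronization of Kuramoto oscillators with hierarchical leadership}, Commun. Math. Sci. 12 (2014), 485--508.
\bibitem{Kur75} Y.~Kuramoto, \emph{Self-entrainment of a population of coupled non-linear oscillators}, Lecture Notes in Phys. 39, Springer, 1975, 420--422.
\bibitem{Mar09} S.~A.~Marvel, R.~E.~Mirollo and S.~H.~Strogatz, \emph{Identical phase oscillators with global sinusoidal coupling evolve by M\"obius group action}, Chaos 19 (2009), 043104.
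\bibitem{Nei87} A.~I.~Neishtadt, \emph{Persistence of stability loss for dynamical bifurcations I}, Differential Equations 23 (1987), 1385--1391.
\bibitem{Zha21} X.~Zhang and T.~Zhu, \emph{Emergence of synchronization in Kuramoto model with general digraph}, arXiv:2107.06487.
\end{thebibliography}

\end{document}
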